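# The Price of Restoring Gradually: Exact Error Amplification in Model-Heterogeneous Federated Learning with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual Model Restoration (GMR) enlarges the sub-models of bandwidth-constrained clients during training. Its proponents combine it with mask-aware aggregation (MA) on grounds of stability. We determine how stable this combination is for synchronous training with nested, growing masks, exact gradients and smooth convex client losses. For every restoration schedule with sufficiently long stages, the worst-case growth of the squared error equals an explicit product of coverage ratios. The worst case is approached even when all clients share a minimizer inside the smallest sub-model.

Suppose $c$ of the $C$ clients hold the full model and the others must climb $R$ density levels. The factor is $C/c$ for one-shot restoration and $(C/c)^R$ when they climb together. Its minimum over all level-by-level controllers with sufficiently long patience, including adaptive ones, is $(C/c)(1+1/c)^{R-1}$. For plain gradient averaging it is $1$. When $C>9c$, a least-squares problem in dimension $2R+1$ makes MA need exponentially many rounds in $R$ to reach an accuracy that gradient averaging reaches in linearly many.

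## 1. Introduction

In model-heterogeneous federated learning (MHFL), bandwidth-constrained clients (BCCs) train pruned copies of a global model (Diao et al., 2021; Horvath et al., 2021). Ma et al. (2025) observe that such copies stop being useful late in training. Their method, FedGMR, moves a client one step up a density ladder whenever its progress stalls. The server uses MA, which averages each coordinate over the clients that hold it.

They support this design with two claims. The optimization error is governed by the average density, so it shrinks as models are restored. And MA handles restoration more stably than gradient averaging (GA), which divides every coordinate by $C$.

There is a cost that density does not measure: **MA is non-expansive in a norm weighted by coverage, and every restoration increases that norm.** The weight of a single coordinate grows by at most a factor $C$ over the whole run, so one might expect the total damage to be at most $C$. But between restorations, training can move the error into the block that will be restored next. The same error is then charged again. We therefore ask:

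*How much can a restoration schedule amplify the error, and can a better trigger or a better order prevent it?*

**Contributions.** All results concern the synchronous, exact-gradient, smooth convex model of Section 3.

- We compute the exact worst-case amplification of every schedule with long enough stages, for MA, GA and the rules between them (Theorem 5.3). With one local step, the same factor multiplies the worst-case loss after restoration (Theorem 5.4).
- We give one instance on which every level-by-level controller with long enough patience suffers the factor $(C/c)(1+1/c)^{R-1}$ under MA, up to an arbitrarily small loss per level. A staggered schedule attains this bound (Theorem 5.5).
- For strongly convex losses, we find the critical patience of lockstep restoration as the curvature tends to zero (Corollary 5.6).
- We separate MA from GA exponentially on least squares when $C>9c$ (Theorem 6.1). This instance also shows that the non-IID convergence bound of Ma et al. is false as stated.

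## 2. Related Works

**Convergence of sub-model training.** Zhou et al. (2023) analyze MA with time-varying masks. Their bound contains the average squared norm of the iterates. Deng et al. (2025) point out that it may be vacuous if this norm is uncontrolled. They prove convergence and stability for a rule that divides by $C$ and projects onto a bounded set. Shulgin and Richtárik (2023) exhibit residual errors for masked training on quadratics. Kazantsev et al. (2026) analyze a centralized scheme that adds widths in stages and freezes earlier blocks. Our results determine how far the iterates can move under restoration, on problems where pruning causes no bias at the optimum.

**Changing metrics.** Bounding an iteration by a product of successive metric ratios is standard (Combettes and Vũ, 2013), and our upper bound is an instance of that argument. Waiting long enough between switches to restore stability is the dwell-time principle of switched systems (Liberzon, 2003). The idea that slow convex dynamics can turn a vector through a right angle with almost no loss of length comes from the counterexamples of Baillon (1978) and Hundal (2004). Theorem 5.4 uses the sharp gradient-descent bound and the Huber example of Drori and Teboulle (2014).

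**Summary.** We know of no earlier lower bound on the amplification caused by restoration. The difficulty is that the losses stay fixed, the masks only grow, and the server decides when to restore. Our construction makes each restoration itself start the next transfer of error.

## 3. Preliminary: Restoration Schedules

**Sub-model representation.** There are $C\ge2$ clients, and $F=\frac1C\sum_iF_i$. The coordinates are split into blocks $B_0,\dots,B_R$ with $R\ge1$. A client at *level* $r$ holds $B_0\cup\dots\cup B_r$, and $P_i$ is the projection onto the coordinates held by client $i$. Client 1 is always at level $R$. The *coverage* $\Gamma(g)$ is the number of clients holding $B_g$. For the lower bounds in Section 5, each block has at least $2C$ coordinates.

**Local updates and aggregation.** Client $i$ starts from $z=P_iw$ and takes $\mathcal T\ge1$ steps $z\leftarrow z-\gamma P_i\nabla F_i(z)$. Call the result $U_i(w)$. The server sets $W_{k+1}=\Psi(W_k)$, where
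$$\Psi(w)=w+Q^{-1}\sum_{i=1}^C\big(U_i(w)-P_iw\big).\tag{1}$$
Here $Q$ is diagonal and equals $q(g)=\phi(\Gamma(g))$ on $B_g$. The *rule* $\phi$ is nondecreasing, with $j\le\phi(j)\le C$. MA is $\phi(j)=j$ and GA is $\phi\equiv C$. We write $\langle w,w'\rangle_Q=w^\top Qw'$ and $\|w\|_Q^2=\langle w,w\rangle_Q$. Inequalities between vectors are coordinatewise.

**Schedules.** A *schedule* is a sequence of level assignments, called stages $0,\dots,S$, with $S\ge1$. Event $s$ leads from stage $s-1$ to stage $s$. It raises at least one level and lowers none. In stage $S$ all clients are full. Stage $s$ begins at round $k_s$, with $k_0=0$, and has weights $q_s$. The *amplification* of the schedule is
$$\mathcal A=\prod_{s=1}^S\ \max_g\frac{q_s(g)}{q_{s-1}(g)}.\tag{2}$$

In the *two-tier setting*, $c$ clients are full and the other $C-c\ge1$ clients, the BCCs, start at level 0. The *lockstep* schedule moves all BCCs to level $s$ at event $s$. The *staggered* schedule moves the $j$-th BCC to level $g$ at event $g+j-1$.

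## 4. The Relay Construction

### 4.1 Moving error into an unrestored block

To attain (2), almost all of $\|W_k-W^*\|_Q^2$ must lie in the block that is about to be restored. After that event, it must move almost without loss to the next block.

The restored client cannot see the next block. We therefore let the full client maintain a small copy $y_\ell\approx\epsilon x_{\ell+1}$ of the destination coordinate inside the current block. The restored client acts on this copy, and the full client passes the motion on.

### 4.2 Workflow of the relay

Dividing the losses by $L$ and multiplying $\gamma$ by $L$ leaves the run unchanged, so all constructions use $L=1$.

A *relay of length $m$* consists of:

- block indices $g_0=0,g_1,\dots,g_m$;
- distinct coordinates $x_\ell\in B_{g_\ell}$ for $\ell\le m$, and $y_\ell\in B_{g_\ell}$ for $\ell<m$;
- nonempty sets of *carriers* $I_\ell\subseteq\{2,\dots,C\}$ for $\ell<m$.

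We use the same symbol for a coordinate and its value. For $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$ and an integer $J\geq1$, put
$$r_j(x,y)=\Big(\epsilon\tfrac jJx-\big(1-\tfrac jJ\big)y\Big)_+,\qquad h=\frac14\sum_{j=1}^J\delta^jr_j^2,$$
$$F_1=\frac14\sum_{\ell<m}(y_\ell-\epsilon x_{\ell+1})^2,\qquad F_i=\sum_{\ell:\,i\in I_\ell}h(x_\ell,y_\ell)\quad(i\ge2).\tag{3}$$
These losses are convex, $1$-smooth and minimized at $W^*=0$. Link $\ell$ is *active* if one of its carriers holds $B_{g_\ell}$. Define
$$v_0=e_{x_0},\qquad v_\ell=e_{x_\ell}+\epsilon e_{y_{\ell-1}}\quad(\ell\ge1).$$
The run starts at $W_0=v_0$. The $J$ hinges act on separated time scales, and each turns the iterate slightly from $v_\ell$ toward $v_{\ell+1}$.

**Lemma 4.1** (Transfer). *Let $\theta\in(0,1)$, $\epsilon\in(0,1]$ and $0<\gamma\le1$. There are $J,\delta,\tau_0$, depending only on $\theta,\epsilon,C,\gamma,\mathcal T$, with the following property. Fix any relay, rule and level assignment in which link $\ell$ is active and all later links are inactive. Let $\mathcal K=\{\xi v_\ell+\xi'v_{\ell+1}:\xi,\xi'\ge0\}$. For every $p\in\mathcal K$ and $k\ge0$ there is $p'\in\mathcal K$ with*
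$$\Psi^k(p)\ge p',\qquad\|p'\|_Q^2\ge(1-\theta)\|p\|_Q^2.$$
*If $k\ge\tau_0$, then $p'$ can be taken to be a multiple of $v_{\ell+1}$. Moreover, $\Psi(v_{\ell+1})=v_{\ell+1}$.*

The proof is in Appendix B.

## 5. Amplification Analysis

**Assumption 5.1** (*Convexity and smoothness*). Each $F_i$ is convex and $L$-smooth, and $0<\gamma\le1/L$.

**Assumption 5.2** (*No pruning bias*). The $F_i$ have a common minimizer $W^*$ supported on $B_0$. We write $D=\|W_0-W^*\|>0$.

The second assumption is as favorable to GMR as possible, since $W^*$ is then a fixed point of every stage.

**Proof sketch.** Within a stage, $\Psi$ is non-expansive in $\|\cdot\|_Q$. Comparing consecutive norms gives the upper bounds. For the lower bounds, we route a relay through the blocks that attain the maxima in (2). The map $\Psi$ preserves the coordinatewise order, so the errors in successive transfers cannot interfere with one another. Full proofs are in Appendix C.

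**Theorem 5.3** (Exact amplification).

*(a) Under Assumption 5.1, two runs with the same rule, schedule and event times satisfy $\|W_k-W_k'\|^2\le\mathcal A\|W_0-W_0'\|^2$ for all $k\ge k_S$. With Assumption 5.2, this gives $\|W_k-W^*\|^2\le\mathcal AD^2$.*

*(b) For every $\eta\in(0,1)$ there is $\tau=\tau(\eta,C,\gamma L,\mathcal T)$ with the following property. For every rule and schedule, there is an instance satisfying Assumptions 5.1 and 5.2 such that*
$$\|W_k-W^*\|^2\ge(1-\eta)^S\mathcal AD^2\qquad\text{for all }k\ge k_S,$$
*whenever each of the stages $0,\dots,S-1$ lasts at least $\tau$ rounds.*

**Interpretation.** Letting $\eta\to0$ shows that the worst case over long stages is exactly $\mathcal A$. The instance does not depend on the event times, so waiting for a flatter plateau does not help. The number $\tau$ is very large, but it does not depend on $R$, $S$ or the dimension.

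| Two-tier schedule | MA | GA |
|---|---|---|
| Each BCC jumps directly to the full model | $C/c$ | $1$ |
| Staggered | $(C/c)(1+1/c)^{R-1}$ | $1$ |
| Lockstep | $(C/c)^R$ | $1$ |

Block sizes do not enter $\mathcal A$, so these factors persist when every density exceeds $0.99$. Amplification is also not monotone in density. Lockstep has at least the density, in every round, of a single jump at round $k_R$, yet it is exponentially worse.

For a general rule, lockstep gives $(C/\phi(c))^R$. Thus any factor by which a rule lengthens GA's step on unrestored blocks is paid back to the power $R$.

**Theorem 5.4** (Loss after restoration). *Let $\mathcal T=1$ and $K\ge1$. Under Assumptions 5.1 and 5.2,*
$$F(W_{k_S+K})-F(W^*)\le\frac{\mathcal AD^2}{4\gamma K+2/L}.$$
*For every rule, schedule, $\eta$ and $K$, some such instance satisfies*
$$F(W_{k_S+K})-F(W^*)\ge\frac{(1-\eta)^S\mathcal AD^2}{4\gamma K+2C/L}$$
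*whenever the stages before $S$ last at least $\tau$ rounds.*

**Interpretation.** For large $K$ the two bounds agree, including the constant, up to the factor $(1-\eta)^S$. The worst-case guarantee of full-model training is multiplied by $\mathcal A$.

In the two-tier setting, a *gradual controller with patience $n$* raises each BCC by one level at a time. It keeps the BCC at a level for at least $n$ rounds before raising it. It may otherwise be adaptive, randomized and fully informed about the losses.

**Theorem 5.5** (The best gradual controller).

*(a) For every $\eta\in(0,1)$ there is $n=n(\eta,C,\gamma L,\mathcal T)$ such that, for each $R$, one instance satisfying Assumptions 5.1 and 5.2 has the following property. Under MA, every gradual controller with patience $n$ has*
$$\|W_k-W^*\|^2\ge(1-\eta)^R\,\frac Cc\Big(1+\frac1c\Big)^{R-1}D^2$$
*from the first round in which some BCC is full.*

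*(b) For an integer $c\le j_0<C$ and the rule $\phi(j)=\max\{j,j_0\}$, the staggered schedule has $\mathcal A=\frac C{j_0}(1+\frac1{j_0})^{R-1}$. The case $j_0=c$ is MA and matches (a).*

**Interpretation.** With one full client, the best controller still loses $C\,2^{R-1}$. Part (b) also gives a repair. Staggering together with a floor $j_0\ge R$ on the divisor gives $\mathcal A\le eC/j_0$.

**Corollary 5.6** (Patience under strong convexity). *Use MA and let $0<\mu\le L/2$. For $\mu$-strongly convex losses, both parts of Theorem 5.3 hold with their right-hand sides multiplied by $(1-\gamma\mu)^{2\mathcal Tk}$, and with $\tau$ independent of $\mu$.*

**Interpretation.** Under lockstep with $n$ rounds per stage, the factor per level is $(C/c)(1-\gamma\mu)^{2\mathcal Tn}$. As $\mu\to0$, the patience that separates exponential growth in $R$ from decay is therefore
$$(1+o(1))\,\frac{\ln(C/c)}{2\gamma\mu\mathcal T}.$$

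## 6. An Explicit Least-Squares Instance

### 6.1 Comparison of aggregation methods

Quadratic losses and short stages already produce exponential growth. In the two-tier setting, assume $\lambda=C/c>9$. Put $\beta=(2\lambda)^{-1/2}$ and $M=(\lambda/9)^R$. Let $B_g=\{x_g,y_g\}$ for $g<R$, and $B_R=\{x_R\}$. Define
$$F_{\rm full}=\frac L{2(1+\beta^2)}\sum_{g<R}(y_g-\beta x_{g+1})^2,\qquad F_{\rm BCC}=\frac L4\sum_{g<R}(x_g-y_g)^2+\frac L{2M}x_R^2.$$
The unique minimizer of $F$ is $W^*=0$, with $F(W^*)=0$. Start at $W_0=De_{x_0}$.

**Theorem 6.1.** *Use the lockstep schedule, any $\mathcal T\ge1$ and any $0<\gamma\le1/L$. Suppose each stage before the last takes at least $140\lambda/(\gamma L)$ rounds.*

*(a) Under MA, $\|W_{k_R}\|^2\ge MD^2$. If $M\ge10\lambda$, then also*
$$F(W_k)\ge\frac{LD^2}{84\lambda}\qquad\text{for every }k\le k_R+\frac M{2\gamma L\mathcal T}.$$

*(b) Under GA, some $k\le k_R+42\lambda/(\gamma L)$ has $F(W_k)<LD^2/(84\lambda)$.*

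With the shortest allowed stages, GA needs $O(R\lambda/(\gamma L))$ rounds. MA needs more than $(\lambda/9)^R/(2\gamma L\mathcal T)$ rounds, even if the server keeps its best iterate. The proof is in Appendix D.

### 6.2 Consequence for the FedGMR bound

For fixed gradient and heterogeneity bounds, Theorem 5.6 of Ma et al. (2025) asserts, in our indexing,
$$\frac1K\sum_{k<K}\|\nabla F(W_k)\|^2\le\frac{4F(W_0)}{\gamma\mathcal TK}+O(\gamma).\tag{4}$$
Take the instance above with $L=D=1$ and $R\ge2$. Use stages of length $2\lceil140\lambda/\gamma\rceil$ and $K=k_R$. Appendix D shows that the left side of (4) is at least $\frac8{81R}(\lambda/9)^{R-1}$. The right side is at most $\frac1{280\lambda R}+O(\gamma)$. Thus (4) fails for small $\gamma$, by a factor exponential in $R$.

One gap in their proof is that a term involving $\nabla F_i(w_i)-\nabla F(W_k)$ is estimated with a lemma about $\nabla F_i(w_i)-\nabla F_i(W_k)$.

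## 7. Conclusion

For smooth convex losses and long stages, the worst-case price of a restoration schedule is the product (2). Under MA it is exponential in the depth of the ladder for every gradual controller, if the number of full clients is fixed. GA, direct jumps, and staggering with a floor on the divisor all avoid this growth.

These are worst-case statements about non-IID clients and a fixed ranking of coordinates. They do not cover the asynchronous buffering or importance re-ranking in the FedGMR implementation, and they do not contradict its experiments. Its high-heterogeneity profile has coverages $(10,4,3,2,1)$. Repeatedly lifting the lowest clients there gives $\mathcal A=10^4/24\approx417$, compared with $10$ for one-shot restoration.

## A. Properties of One Round

Throughout the appendices $L=1$, so $\gamma\le1$. Note that $\|w\|\le\|w\|_Q\le\sqrt C\|w\|$. Put $H(w)=\sum_iF_i(P_iw)$.

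**Lemma A.1.** *Under Assumption 5.1, the following hold in every stage.*

1. *$\|\Psi(w)-\Psi(w')\|_Q\le\|w-w'\|_Q$.*
2. *If every $F_i\ge0$ and $F_i(0)=0$, then $\|\Psi(w)\|_Q^2\le\|w\|_Q^2-2\gamma H(w)$.*
3. *Suppose each $F_i$ is a sum of terms $\psi(\alpha w_n-\alpha'w_{n'})$, with $\psi$ convex and differentiable and $\alpha,\alpha'\ge0$. Then $w\le w'$ implies $\Psi(w)\le\Psi(w')$.*

**Proof.** By (1), a coordinate of $\Psi(w)$ is a convex combination. The old value has weight $1-\Gamma/q$, and the output of each client holding that coordinate has weight $1/q$. Jensen's inequality gives
$$\|\Psi(w)-\Psi(w')\|_Q^2\le\|w-w'\|_Q^2-\sum_i\Big(\|P_i(w-w')\|^2-\|U_i(w)-U_i(w')\|^2\Big).\tag{5}$$
A gradient step on the convex $1$-smooth function $f=F_i\circ P_i$ is non-expansive. This proves 1.

For 2, take $w'=0$. The standard inequality $\langle\nabla f(z),z\rangle\ge f(z)+\frac12\|\nabla f(z)\|^2$ gives $\|z-\gamma\nabla f(z)\|^2\le\|z\|^2-2\gamma f(z)$. Apply this to the first local step, and non-expansiveness to the remaining ones.

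For 3, $\partial_nF_i$ is nonincreasing in every coordinate other than $w_n$. By smoothness, $w_n-\gamma\partial_nF_i$ is nondecreasing in $w_n$. So local steps preserve order, as do masks and convex combinations. ∎

All three parts apply to (3) and to the instance of Section 6. For these losses we also have $\Psi(tw)=t\Psi(w)$ for $t\ge0$.

## B. Proof of the Transfer Lemma

Write $a=v_\ell$ and $b=v_{\ell+1}$. In this appendix, all norms and inner products are those of $Q$, except for the Euclidean norm $|\cdot|$. By homogeneity, assume $\|p\|=1$. Put $w_k=\Psi^k(p)$, so that $\|w_k\|$ is nonincreasing.

Fix $J=\lceil16C/\theta\rceil$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, with a bound depending only on $\theta,\epsilon,C,\gamma,\mathcal T$ and $\delta$.

**Step 1: Only four coordinates move.** Let $\mathcal Z$ be the set of nonnegative vectors supported on $y_{\ell-1},x_\ell,y_\ell,x_{\ell+1}$, omitting $y_{\ell-1}$ if $\ell=0$.

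Client 1 couples only the pairs $(y_{\ell'},x_{\ell'+1})$. An earlier link $\ell'<\ell$ has zero gradient on $\mathcal Z$, because $x_{\ell'}=0$ and $y_{\ell'}\ge0$. Later links are masked. Nonnegativity is preserved by order preservation. Hence local steps and $\Psi$ map $\mathcal Z$ into itself. At $b$ all the gradients vanish, so $\Psi(b)=b$.

**Step 2: Cones of nearly fixed points.** For $0\le j\le J$, let
$$\mathcal K_j=\{\xi a+\xi'b\in\mathcal K:\ \xi'\ge\tfrac jJ(\xi+\xi')\}.$$
Then $\mathcal K_0=\mathcal K$, and $\mathcal K_J$ is the ray of $b$. At $\xi a+\xi'b\in\mathcal K$, the gradient of $F_1$ vanishes, and the hinges of link $\ell$ take the values
$$r_j=\epsilon d_j,\qquad d_j=\big(\tfrac jJ(\xi+\xi')-\xi'\big)_+\le\xi.$$
Thus at $u\in\mathcal K_j$ the first $j$ hinges vanish, and $|\nabla h|\le\frac12\sum_{i>j}\delta^i|u|\le\delta^{j+1}|u|$.

By non-expansiveness, no local step is longer than the first. Each client therefore moves by at most $\mathcal T\delta^{j+1}|u|$. Since $q\ge\Gamma$, Cauchy–Schwarz in (1) gives
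$$\|\Psi(u)-u\|\le\sqrt C\,\mathcal T\delta^{j+1}\|u\|\qquad(u\in\mathcal K_j).\tag{6}$$
We will also use the map $\sigma_j(\xi a+\xi'b)=\xi a+\xi'b+d_j(b-a)$, which sends $\mathcal K$ into $\mathcal K_j$.

**Step 3: The orbit stays near $\mathcal K$.** Non-expansiveness and (6) with $j=0$ give $\|w_{k+1}-w_k\|\le\sqrt C\mathcal T\delta$ for all $k$. Lemma A.1(2) then yields
$$2\gamma F_1(w_k)\le\|w_k\|^2-\|w_{k+1}\|^2\le2\sqrt C\mathcal T\delta.$$
Using the coordinates of $w_k$, define
$$z_k=\min\{x_\ell,y_{\ell-1}/\epsilon\}\,a+\min\{x_{\ell+1},y_\ell/\epsilon\}\,b,$$
where the first coefficient is $x_0$ if $\ell=0$. Then $z_k\in\mathcal K$, $z_k\le w_k$ and $\|w_k-z_k\|=o(1)$, uniformly in $k$.

**Step 4: The orbit approaches each cone in turn.** Put $n_j=\lceil\delta^{-j-1/2}\rceil$ and $t_0=0$. By Lemma A.1(2), $2\gamma\sum_kH(w_k)\le1$. So for $j=1,\dots,J$ we can choose $t_j\in(t_{j-1},t_{j-1}+n_j]$ with $H(w_{t_j})\le1/(2\gamma n_j)$.

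Since link $\ell$ is active, $H\ge\frac14\delta^jr_j^2$. Hence $r_j^2\le2\sqrt\delta/\gamma$ at $w_{t_j}$, and $r_j=o(1)$ at $z_{t_j}$. The points $p_0=p$ and $p_j=\sigma_j(z_{t_j})$ therefore satisfy
$$p_j\in\mathcal K_j,\qquad\|w_{t_j}-p_j\|=o(1).$$

**Step 5: Little norm is lost.** Let $u\in\mathcal K_j$ be a unit vector and let $n=t_j-t_{j-1}$. By (6) and non-expansiveness,
$$\|\Psi^n(u)-u\|\le\omega:=n_j\sqrt C\mathcal T\delta^{j+1}=o(1).$$
Put $w=w_{t_{j-1}}$ and $\rho=\omega^{-1/2}$. Homogeneity, non-expansiveness and $\|w\|\le1$ give
$$\rho-\|w_{t_j}\|\le\|\rho u-\Psi^n(w)\|\le\rho\omega+\|\rho u-w\|\le\rho\omega+\rho-\langle w,u\rangle+\frac1{2\rho}.$$
Thus $\|w_{t_j}\|\ge\langle w,u\rangle-2\sqrt\omega$, and so
$$\|p_j\|\ge\langle p_{j-1},u\rangle-o(1).\tag{7}$$

Suppose $p_{j-1}=\xi a+\xi'b\ne0$, and let $u$ be the direction of $\sigma_j(p_{j-1})$. Since $p_{j-1}\in\mathcal K_{j-1}$, we have $d_j\le(\xi+\xi')/J\le\sqrt2\|p_{j-1}\|/J$. Also $\|b-a\|\le2\sqrt C$. The squared distance from $p_{j-1}$ to the line through $u$ is therefore at most $8C\|p_{j-1}\|^2/J^2$. Both vectors are nonnegative, so (7) gives
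$$\|p_j\|\ge\sqrt{1-8C/J^2}\,\|p_{j-1}\|-o(1).$$
This is trivially true if $p_{j-1}=0$. Iterating and applying Bernoulli's inequality,
$$\|p_J\|\ge\sqrt{1-8C/J}-o(1)\ge\sqrt{1-\theta/2}-o(1).$$

**Step 6: Conclusion.** The point $p_J$ is a multiple of $b$, so it is fixed. Hence $\|w_k-p_J\|=o(1)$ for all $k\ge\tau_0:=\sum_jn_j$. Since $\|w_k\|$ is nonincreasing, $\|w_k\|\ge\sqrt{1-\theta/2}-o(1)$ for every $k\ge0$.

For $k<\tau_0$, take $p'=z_k$. For $k\ge\tau_0$, take $z_k$ with its $a$-component removed, which changes it by $o(1)$. For small enough $\delta$, both choices satisfy $\|p'\|^2\ge1-\theta$. ∎

## C. Proofs for Section 5

Given $\eta$, choose $\epsilon^2=\eta/(2C)$ and $\theta=\eta/(4C)$, and take $J,\delta,\tau_0$ from Lemma 4.1. We will use
$$\|v_\ell\|_Q^2\ge q(g_\ell),\qquad\|v_{\ell+1}\|_Q^2\le(1+\tfrac\eta2)\,q(g_{\ell+1}),\qquad\frac{(1-\theta)^{2C}}{1+\eta/2}\ge1-\eta.\tag{8}$$

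### C.1 Proof of Theorem 5.3

**Upper bound.** By Lemma A.1(1), $\|W_k-W_k'\|_Q^2$ does not increase within a stage. Event $s$ multiplies it by at most $\max_gq_s(g)/q_{s-1}(g)$. Initially $Q\preceq CI$, and in the last stage $Q=CI$. This proves (a). Under Assumption 5.2, we may take $W_k'\equiv W^*$.

**Lower bound.** For each event $s$, choose a block $g_s$ that attains the maximum in (2) and whose coverage increases at that event. Such a block exists: if the maximum is $1$, every block attains it. Let $i_s$ be a client that gains this block at event $s$. Put $g_0=0$ and $i_0=C$.

Build the relay of length $S$ with $I_\ell=\{i_\ell\}$. A block is chosen at most $C-1$ times, so it has enough coordinates.

In stage $s<S$, link $s$ is active and later links are inactive. Suppose $W_{k_s}\ge\alpha_sv_s$, starting with $\alpha_0=1$. If the stage lasts at least $\tau=\tau_0$ rounds, then order preservation, Lemma 4.1 and (8) give
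$$W_{k_{s+1}}\ge\alpha_{s+1}v_{s+1},\qquad\alpha_{s+1}^2=(1-\eta)\frac{q_s(g_s)}{q_s(g_{s+1})}\,\alpha_s^2.$$
Since $q_0(g_0)=q_S(g_S)=C$, regrouping the product gives
$$\alpha_S^2=(1-\eta)^S\prod_{s=1}^S\frac{q_s(g_s)}{q_{s-1}(g_s)}=(1-\eta)^S\mathcal A.$$
In the last stage $v_S$ is fixed, so $W_k\ge\alpha_Sv_S$ for all $k\ge k_S$. Finally, $\|v_S\|\ge1=D$. ∎

### C.2 Proof of Theorem 5.4

In the last stage, $\Psi$ is gradient descent on $F$. Drori and Teboulle (2014) prove that, for a convex $L$-smooth function and $0<\gamma\le1/L$, the gap after $K$ steps is at most the initial squared distance to a minimizer divided by $4\gamma K+2/L$. Together with Theorem 5.3(a), this gives the upper bound.

For the lower bound, take the relay of Appendix C.1. Put $\alpha=\alpha_S$ and $\pi=\alpha/(1+2\gamma K/C)$. Let $\psi(x)=x^2/2$ for $|x|\le\pi$, and $\psi(x)=\pi|x|-\pi^2/2$ otherwise. Add $\psi(x_S)$ to the loss of client $i_S$.

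That client's other terms do not involve $x_S$, so its loss remains $1$-smooth. The new term is masked until event $S$, so $W_{k_S}\ge\alpha v_S$ still holds. In the last stage, for $\xi\ge0$,
$$\Psi(\xi v_S)=\xi v_S-\tfrac\gamma C\psi'(\xi)e_{x_S}\ge(\xi-\gamma\pi/C)\,v_S.$$
Since $\gamma K\pi/C\le\alpha/2$, order preservation gives $x_S\ge\alpha-\gamma K\pi/C$ after $K$ rounds. Using $\psi(x)\ge\pi x-\pi^2/2$, we obtain
$$F(W_{k_S+K})\ge\frac1C\Big(\pi\alpha-\frac{\gamma K\pi^2}C-\frac{\pi^2}2\Big)=\frac{\alpha^2}{4\gamma K+2C}.\qquad∎$$

### C.3 Proof of Theorem 5.5

**Part (a).** Take the relay of length $R$ with $g_\ell=\ell$, and let every BCC carry every link. Put $n=2C\tau_0$.

Let $\kappa_\ell$ be the first round in which some BCC is at level $\ell$, with $\kappa_0=0$. If $\kappa_R$ is infinite there is nothing to prove. The first BCC to reach level $\ell+1$ has spent at least $n$ rounds at level $\ell$, so $\kappa_{\ell+1}-\kappa_\ell\ge n$.

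During the epoch $[\kappa_\ell,\kappa_{\ell+1})$, link $\ell$ is active, later links are inactive, and $q(\ell+1)=c$. On the set $\mathcal Z$ of Appendix B, the map $\Psi$ and the norm depend only on the coverages of $B_{\ell-1}$ and $B_\ell$. These change at most $2(C-c)$ times. So the epoch splits into at most $2C$ intervals on which they are constant, and one interval has length at least $\tau_0$.

Suppose $W_{\kappa_\ell}\ge\alpha_\ell v_\ell$. Apply Lemma 4.1 and order preservation to each interval, up to and including the first long one. Each application loses at most a factor $1-\theta$ in squared norm, and coverage changes only increase the norm. We obtain a lower bound that is a multiple of $v_{\ell+1}$, and it persists for the rest of the epoch.

At round $\kappa_\ell$, we have $q(\ell)=C$ if $\ell=0$ and $q(\ell)\ge c+1$ otherwise. By (8), $W_{\kappa_{\ell+1}}\ge\alpha_{\ell+1}v_{\ell+1}$, where
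$$\alpha_1^2=(1-\eta)\frac Cc,\qquad\alpha_{\ell+1}^2=(1-\eta)\frac{c+1}c\,\alpha_\ell^2\quad(\ell\ge1).$$
The vector $v_R$ is fixed under every level assignment, which finishes the proof. The argument applies to each realized run, so adaptivity and randomness play no role.

**Part (b).** Put $\rho_j=\phi(c+j)/\phi(c+j-1)$ for $1\le j\le C-c$. The factor of event $s$ is the maximum of $\rho_j$ over the valid indices $s-R<j\le s$.

The sequence $\rho_j$ equals $1$ before the index $j_0-c+1$. It equals $1+1/j_0$ at that index and decreases afterwards. So the peak is counted $R$ times and each later ratio once. Hence $\mathcal A=(1+1/j_0)^R\,C/(j_0+1)$, as claimed. ∎

### C.4 Proof of Corollary 5.6

Each local step is now $(1-\gamma\mu)$-Lipschitz. Under MA, $Q=\sum_iP_i$, so (5) contracts the squared norm by $(1-\gamma\mu)^{2\mathcal T}$ per round. This gives the upper bound.

For the lower bound, let $G_i$ be the losses of Theorem 5.3(b) for smoothness $L/2$. Put $F_i=(1-\gamma\mu)G_i+\frac\mu2\|w\|^2$, which is $\mu$-strongly convex and $L$-smooth. A local step for $F_i$ equals $1-\gamma\mu$ times a local step for $G_i$. Under MA, $\Psi=Q^{-1}\sum_iU_i$. By homogeneity, the $k$-th iterate is multiplied by exactly $(1-\gamma\mu)^{\mathcal Tk}$. ∎

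## D. Proofs for Section 6

Take $D=1$, and note that $\beta^2<1/18$. Steps 1–3 concern MA. In every stage, $\Psi$ is linear and entrywise nonnegative. It is self-adjoint for $\langle\cdot,\cdot\rangle_Q$, because each $U_i$ is a symmetric matrix.

**Step 1: Contraction toward a line.** Fix a stage $s<R$. The span $E_s$ of the coordinates $x_0,y_0,\dots,x_s,y_s,x_{s+1}$ is invariant and contains the iterates. Define $u_s\in E_s$ by $x_{s+1}=1$ and $x_g=y_g=\beta^{s+1-g}$ for $g\le s$. Then $\Psi u_s=u_s$.

For $w\in E_s$, put $d=w-x_{s+1}u_s$. For $g\le s$, put $r_g=y_g-\beta x_{g+1}$ and $r_g'=x_g-y_g$. Then $d(x_{s+1})=0$ and
$$d(x_g)=r_g+r_g'+\beta d(x_{g+1}),\qquad d(y_g)=r_g+\beta d(x_{g+1}).$$
So the $x$-part and the $y$-part of $d$ each have norm at most $(\|r\|+\|r'\|)/(1-\beta)$. This gives $\|d\|^2\le7(\|r\|^2+\|r'\|^2)$. Hence
$$H(w)\ge\frac c4\big(\|r\|^2+\|r'\|^2\big)\ge\frac c{28}\|d\|^2\ge\frac{\|d\|_Q^2}{28\lambda}.\tag{9}$$
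If $w$ is $Q$-orthogonal to $u_s$, then $\|d\|_Q\ge\|w\|_Q$. Lemma A.1(2) then gives $\|\Psi w\|_Q^2\le(1-\frac\gamma{14\lambda})\|w\|_Q^2$.

**Step 2: Gain per level.** Write $e_{x_s}=\kappa u_s+z$, with $z$ being $Q$-orthogonal to $u_s$. We have
$$\|u_s\|_Q^2\le c+\frac{2C\beta^2}{1-\beta^2}\le\frac{35}{17}c,\qquad\kappa=\frac{C\beta}{\|u_s\|_Q^2}\ge0.343\sqrt\lambda.$$
For $n\ge140\lambda/\gamma$, Step 1 gives $\|\Psi^nz\|_Q\le e^{-5}\sqrt C$. Since $q(s+1)=c$, the $x_{s+1}$-coordinate of $\Psi^ne_{x_s}$ is at least $(0.343-e^{-5})\sqrt\lambda\ge\sqrt\lambda/3$.

Let $X_s$ be the $x_s$-coordinate of $W_{k_s}$. Nonnegativity and induction give $X_s^2\ge(\lambda/9)^s$ for $s\le R$. In particular, $\|W_{k_R}\|^2\ge M$.

**Step 3: The loss stays large.** Assume $M\ge10\lambda$, and put $u=u_{R-1}$, so that $\|u\|^2\le19/17$. The estimate in (9) gives, for every $w$,
$$F(w)\ge\frac{\|w-x_Ru\|^2}{28\lambda}+\frac{4x_R^2}{9M},\qquad\text{and hence}\qquad F(w)\ge\frac{\|w\|^2}{6M}.\tag{10}$$

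During stage $s<R$, the quantity $\langle W_k,u_s\rangle_Q$ is constant and at least $C\beta X_s$. Also
$$\|Qu_s\|^2\le c^2+\frac{2C^2\beta^2}{1-\beta^2}\le3C^2\beta^2.$$
Therefore $\|W_k\|^2\ge\frac13(\lambda/9)^s$. If $s\le R-2$, then $x_R=0$, and the first bound in (10) gives $F(W_k)\ge1/(84\lambda)$. If $s=R-1$, the second bound gives $F(W_k)\ge1/(2\lambda)$.

In stage $R$, the map $\Psi$ is symmetric, and $\Psi u=u-\vartheta e_{x_R}$ with $0\le\vartheta\le\min\{1,\gamma\mathcal T/M\}$. By nonnegativity, $x_R\le\langle W_k,u\rangle$. Hence
$$\langle W_{k+1},u\rangle\ge(1-\vartheta)\langle W_k,u\rangle.$$
This inner product starts at $\sqrt M$ or more, so it stays at least $\sqrt M/2$ for $M/(2\gamma\mathcal T)$ rounds. During that time $\|W_k\|^2\ge M/5$, and (10) gives $F(W_k)\ge1/30$. This proves Theorem 6.1(a).

**Step 4: Gradient averaging.** Under GA, $Q=CI$ throughout, so $\|W_{k_R}\|\le1$. In the last stage $H=CF$, and Lemma A.1(2) gives $2\gamma\sum_{k\ge k_R}F(W_k)\le1$. Among the first $\lfloor42\lambda/\gamma\rfloor+1$ terms, one is below $1/(84\lambda)$. This proves Theorem 6.1(b). ∎

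**Step 5: Failure of (4).** Return to MA, with the stage lengths of Section 6.2. During the second half of stage $R-2$, Step 2 gives $x_{R-1}^2\ge(\lambda/9)^{R-1}$, while $y_{R-1}=x_R=0$. Therefore
$$|\partial F/\partial y_{R-1}|=\frac{C-c}{2C}\,x_{R-1}\ge\frac49x_{R-1}.$$
These rounds form a fraction $1/(2R)$ of the run, which gives the stated bound on the left side of (4). The bound on the right side follows from $F(W_0)\le1/4$ and $\gamma K\ge280\lambda R$.

It remains to meet the boundedness assumptions of Ma et al. By the argument of Appendix C.1, all global and local iterates lie in the ball of radius $\sqrt{C\mathcal A}$, which does not depend on $\gamma$. Replace each square in the losses by a Huber function that agrees with it on this ball. The run and the gradients along it are unchanged. The gradient and heterogeneity bounds now hold globally, with constants independent of $\gamma$. Their assumptions are thus satisfied with zero noise and all density-scaling functions equal to $1$. ∎
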